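# Tight Limits on A* Potentials for Flight Planning Based on Layered Backward Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The idealized vertical profile (IVP) potential of Blanco, Borndörfer, and Maristany de las Casas turns one 2D backward search into a lower bound on the cost of a 3D flight. We determine how far this approach can be pushed in a basic model with steady wind and weight-independent climb distances. We allow any fixed number of backward searches with $k$ nodes per waypoint, whose arc lengths see only the weather on their own segment, and an arbitrary rule for combining the results. For weak winds, we find the best worst-case ratio exactly. The IVP potential attains it for $k=1$ if climbs are sufficiently expensive. For wind shear of bounded vertical curvature, with unrestricted but expensive climbs, the best relative gap decays like $1/k^2$. We determine its leading constant when $k$ is large but much smaller than the number of flight levels. The lower bounds need no complexity assumption.

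**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms; Mathematics of computing → Combinatorial optimization

**Keywords and phrases** shortest path problem, a-star algorithm, flight planning, admissible heuristics, lower bounds

## 1 Introduction

The Flight Planning Problem (FPP) asks for a trajectory of least fuel consumption in an airway network. Every waypoint of the network exists on many flight levels, 232 in the data of [4]. A search in the horizontal projection is therefore much cheaper than a search in the full graph, and it is natural to let the former guide the latter.

The *IVP potential* of [4] does this in two steps. A 2D backward search bounds the remaining air distance, and a model of the aircraft converts this distance into fuel. Two things are idealized on the way. The first is the *climb limit*: a real change of level must fit into one airway segment. The second is *wind shear*: a real aircraft cannot be on the level with the best wind on every segment. One may hope to recover these losses by a better conversion, or by further searches that count long segments, follow particular levels, or keep a few altitude bands apart. This paper determines what such refinements can guarantee.

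The literature on potentials for the FPP is mainly constructive. [3] develops lower bounds on air distances at constant altitude. [14] introduces the All Descents and Single Descent algorithms for the 3D problem, and [4] improves on the latter with the IVP potential. The accuracy of the 3D potentials is judged by experiments. [4] also gives an NP-hardness argument based on the dependence of climbs on weight. It says nothing about potentials on instances that Dijkstra's algorithm solves exactly.

Limits of heuristics have been studied in other settings. The closest work that we know of is [8], which proves tradeoffs between the number of bits or coordinates stored per node and the number of nodes scanned by A*. There, one data structure must serve all destinations. These bounds do not apply to backward searches, which know the destination. [11] determines the asymptotic accuracy of several admissible heuristics in planning domains, and [12] bounds the approximation power of $(\min,+)$ circuits. The searches that we consider are related to state-space relaxations [7] and to relaxed decision diagrams [2]. Such bounds are usually combined by a maximum or by cost partitioning [13]. We must allow arbitrary functions, since the IVP is itself a nonlinear conversion.

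We call a potential an *$(s,k)$-potential* if it is a function of $s$ backward searches with $k$ layers each, where the length of an arc depends on the weather only through its own segment. The IVP potential is a $(1,1)$-potential. Our model has flight levels $0,\dots,H$ with consumption rates $\kappa_0>\dots>\kappa_H$, steady wind, and weight-independent climb distances. Cost is the logarithm of the ratio of take-off weight to landing weight. We obtain two results.

- Suppose that wind changes distances by at most a fraction $\eta$, where $0<\eta\le1/(2H)$. For every $s$ and every $k\le H$, the best worst-case ratio between the optimum and an admissible $(s,k)$-potential is exactly
$$r_k=\frac{1+\eta}{1-\eta}\cdot\frac{\kappa_{k-1}}{\kappa_H}.$$
One search attains this ratio, so no fixed number of further searches improves it.
- Suppose that all level changes are flyable, and that the cost of a segment has relative second differences of at most $2M$ as a function of the level. If climbs are sufficiently expensive, the best relative gap is $(1+o(1))MH^2/(12k^2)$ as $k\to\infty$ and $H/k\to\infty$. With $s$ searches, one comes within a factor $1+2/s^2+o(1)$ of it.

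The lower bounds hold in every more general model that contains ours, whereas the upper bounds are proved for our model only. The hard networks depend on $s$ and $k$, and their weather changes abruptly between segments. They limit guarantees and do not predict the behavior on real forecasts.

Section 2 describes the model. Section 3 defines layered potentials and gives a lemma that removes the combining rule from the analysis. Sections 4 and 5 treat climb limits and wind shear. Section 6 translates the gaps into expanded labels.

## 2 The Flight Planning Problem

An airway network is a directed graph of waypoints and segments, with airports $v^{DEP}$ and $v^{DEST}$. As in [9], we take it to be acyclic. Segment $e$ has ground length $\ell_e$. A *weather* assigns to each segment a vector $d_e=(d_e(0),\dots,d_e(H))$ of positive air distances, where $H\ge1$. A *node* is a pair of a waypoint and a level. Each segment $(u,v)$ gives arcs from the nodes of $u$ to those of $v$. Both airports lie on level $0$, and arcs that enter the destination on other levels are deleted.

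► **Definition 1.** *An* aircraft *consists of rates $\kappa_0>\dots>\kappa_H>0$, a step distance $z>0$, a climb loss $g>0$, and an energy term $0<g_0<\kappa_Hz$. Consider an arc from level $h$ to level $h'$ on segment $e$, and let $m=\max(h,h')$. The arc is* flyable *if $z|h'-h|\le d_e(m)$. Its* cost *is*
$$\kappa_m d_e(m)+g\,(h'-h)^+ +g_0\,(h'-h).$$
*Traversing it takes time $d_e(m)$ and multiplies the weight by $e^{-\mathrm{cost}}$. The FPP seeks a path of flyable arcs from $(v^{DEP},0)$ to $(v^{DEST},0)$ of minimum cost $\mathrm{OPT}$.*

This is a propagation function in the sense of [4], with the weight following Breguet's range equation. A level change uses the wind and the rate of its upper level. Consumption grows with weight and with air distance, and at equal air distance a higher cruise is cheaper. Arc costs are positive and do not depend on the state of the aircraft, so Dijkstra's algorithm is exact.

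At weight $w$, a cost of $x$ corresponds to $w(1-e^{-x})$ units of fuel. This conversion preserves admissibility, consistency, and the order in which A* selects labels. We therefore measure potentials in units of cost. If the rates, $g$, and $g_0$ are scaled by a common factor tending to zero, ratios of fuel converge to the corresponding ratios of cost.

The energy term sums to $-g_0h$ on every path from level $h$ to the destination. From now on, we omit it from the arc costs and add $g_0h$ to all potentials on level $h$. This changes neither OPT nor the keys of A*.

## 3 Potentials based on Layered Searches

### 3.1 The state of the art

A potential $\pi$ is *admissible* if it never exceeds the remaining cost. It is *consistent* if it vanishes at the destination and decreases along each flyable arc by at most the cost of that arc. Consistency implies admissibility.

For our aircraft, the IVP potential has a closed form. A profile from level $h$ to level $0$ with top level $m$ and air distance $d$ needs $d\ge(2m-h)z$. It costs at least $\kappa_md+g(m-h)$, and one climb, one cruise, and one descent attain this value. For $d\ge hz$, we thus have
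$$c^{IVP}(h,d)=\min\{\kappa_md+g(m-h):\ h\le m\le H,\ (2m-h)z\le d\}.\tag{1}$$
For smaller $d$, the value at $d=hz$ is used.

Suppose that $g\ge2Hz\kappa_0$. At the distance where an option $m>h$ becomes available, it is then no cheaper than $m=h$. Hence (1) is nondecreasing in $d$, as required by Assumption 3 of [4]. The IVP potential evaluates (1) at the 2D distance to the destination for the segment lengths $\min_h d_e(h)$. By monotonicity, it is admissible.

### 3.2 Basic framework

We keep the division into backward search and conversion, and allow much more freedom in both.

► **Definition 2.** *Fix a network with its airports, and an aircraft. A* $k$-layer search *has $k$ copies $(v,1),\dots,(v,k)$ of each waypoint $v$. For every segment $e=(u,v)$, the arc from $(u,i)$ to $(v,j)$ has a length $a_e(i,j,d_e)\in\mathbb R\cup\{\infty\}$. The search returns the distance $D(v,i)$ from each copy to the set of copies of $v^{DEST}$.*

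*An* $(s,k)$-potential *consists of $s$ such searches and a function $F$. Its value at a label is $F$ applied to the waypoint $v$, the level, the weight, the time, and the $sk$ distances at $v$.*

The functions $a_e$ and $F$ are fixed before the weather is known and are otherwise arbitrary. They may differ from segment to segment and may use unlimited preprocessing of the network, the airports, and the aircraft. Layers need not represent altitudes, and numbers may have unlimited precision.

Given a class of weathers, we call a potential admissible or consistent if it is so for every weather in the class. Its *ratio* is the supremum of $\mathrm{OPT}/\pi$ over the class, where $\pi$ is evaluated at the departure label. The ratio is infinite if this value can be nonpositive.

To bound the ratio from below, we construct two weathers that have different optima and identical search results at the departure. A *route* is a path of segments, and a *word* is a weather on a route. A *$k$-test* maps a word to the distance that some $k$-layer search on the route returns for a fixed copy of the first waypoint.

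► **Definition 3.** *Let $X$ and $Y$ be finite sets of words on a route. We say that $X$* hides among *$Y$ if, for any $k$-tests $f_1,\dots,f_{sk}$, there is an $x\in X$ with*
$$f_i(x)\ge\min_{y\in Y}f_i(y)\qquad\text{for all } i.$$

We set $\min\emptyset=\infty$, so constant tests show that $Y$ must be nonempty. The words in $X$ will be cheap to fly and those in $Y$ expensive.

► **Lemma 4.** *Let $X$ hide among $Y$, and join the airports by $sk+1$ internally disjoint copies of the route. For any $s$ searches with $k$ layers, there are weathers $\omega$ and $\omega'$ such that:*

- *i) in $\omega$, every route carries a word from $Y$,*
- *ii) $\omega'$ arises by replacing one of these words with a word from $X$,*
- *iii) all $sk$ distances at $v^{DEP}$ are the same in $\omega$ and $\omega'$.*

*In particular, if the words in $X$ can be flown at cost at most $\alpha$ and those in $Y$ cost at least $\beta$, every $(s,k)$-potential that is admissible for all such weathers has ratio at least $\beta/\alpha$.*

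**Proof.** The $i$-th distance at $v^{DEP}$ is the minimum, over the routes $R$, of a $k$-test $f_{i,R}$ applied to the word on $R$. For $i=1,\dots,sk$, choose a route $R_i$ that has not been chosen before and a word $y_i\in Y$ such that $f_{i,R_i}(y_i)$ is as small as possible. Put $y_i$ on $R_i$.

One route $R$ remains. It was available in every step, so
$$\min_{y\in Y}f_{i,R}(y)\ge f_{i,R_i}(y_i)\qquad\text{for all }i.$$
For $\omega$, put any word of $Y$ on $R$. For $\omega'$, put on $R$ the word $x$ that Definition 3 provides for the tests $f_{i,R}$. In both cases, all $sk$ minima are attained on the other routes. This proves iii).

The potential at the departure is therefore the same in both weathers. It is at most $\alpha$ by admissibility in $\omega'$, while $\mathrm{OPT}\ge\beta$ in $\omega$. ◀

We will always verify Definition 3 by contradiction. If it fails for certain tests, every $x\in X$ has a *witness*. This is one of the $sk$ tests $f$ with $f(x)<\min_Yf$, together with a shortest path in that test for $x$. This path has finite length. We will recombine witness paths to obtain a word $y\in Y$ with $f(y)<\min_Yf$.

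## 4 Climb Limits

Call a weather *$\eta$-weak* if $(1-\eta)\ell_e\le d_e(h)\le(1+\eta)\ell_e$ for all $e$ and $h$. For small $\eta$, such a wind hardly changes the cost of an arc. It can, however, decide whether a level change fits into a segment.

► **Theorem 5.** *Fix an aircraft, $1\le k\le H$, and $0<\eta\le1/(2H)$. Consider the $\eta$-weak weathers, and let $r_k=\frac{(1+\eta)\kappa_{k-1}}{(1-\eta)\kappa_H}$.*

- *i) For every $s\ge1$ and $\varepsilon>0$, there is a network on which every admissible $(s,k)$-potential has ratio at least $r_k-\varepsilon$.*
- *ii) On every network, there is a consistent $(1,k)$-potential with ratio at most $r_k$.*
- *iii) If $g\ge2Hz\kappa_0$, the IVP potential has ratio at most $r_1$. It is thus worst-case optimal among the admissible $(s,1)$-potentials, for every $s$.*

**Proof.** We begin with i).

*The route.* A *slot* is a segment of ground length $z$. It is *closed* if its air distance is $(1-\eta)z$ on all levels. It is a *$j$-gate* if its air distance is $z$ on level $j$ and $(1-\eta)z$ on the others. A closed slot permits no level change. A $j$-gate permits exactly the changes between $j-1$ and $j$.

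The *corridor* consists of segments of ground length $z/2$ and has total ground length $L$. Its air distances are $1-\eta$ times the ground length on level $H$, and $1+\eta$ times the ground length on the other levels. It permits no level change.

The route consists of the following pieces, in this order:

1. a first zone of $n$ slots,
2. the gates $k+1,\dots,H$,
3. the corridor,
4. the gates $H,\dots,k+1$,
5. a second zone of $n$ slots.

Only the weather in the zones varies. Each of their slots is closed or a $j$-gate with $j\le k$.

*The words.* For $A=\{p_1<\dots<p_{2k}\}\subseteq\{1,\dots,n\}$, define a word $x_A$ as follows. For $i\le k$, slot $p_i$ of the first zone is an $i$-gate. For $i>k$, slot $p_i$ of the second zone is a $(2k+1-i)$-gate. All other slots of the zones are closed. Let $X$ be the set of these words. Each allows the corridor to be flown on level $H$, at a total cost of at most
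$$\alpha=(1-\eta)\kappa_HL+2(n+H)z\kappa_0+gH.$$

Let $Y$ be the set of words in which some zone lacks a $j$-gate for some $j\le k$. Every trajectory starts and ends on level $0$, so it must then fly the corridor below level $j$. It costs at least $\beta=(1+\eta)\kappa_{k-1}L$.

We show that $X$ hides among $Y$ for an $n$ that depends only on $s$ and $k$. Statement i) then follows from Lemma 4 with $L$ large.

*Making the witnesses uniform.* Suppose that every $x_A$ has a witness, and fix one for each. We use Ramsey's theorem [15]: for all $u$, $c$, and $N$, any coloring of the $u$-subsets of a large enough finite set with $c$ colors has an $N$-subset whose $u$-subsets all have the same color. A first application gives a large set on whose $2k$-subsets all witnesses use the same test $f$.

Next, we color the subsets $T=\{t_0<\dots<t_{2k}\}$ of this set. For each $a\in\{0,\dots,2k\}$, take the witness path of $x_{T\setminus\{t_a\}}$. Record its layer after slot $t_a$ of the first zone and its layer after slot $t_a$ of the second zone. The color of $T$ is the list of these $2k+1$ pairs. For $n$ large, a second application gives a set $Z$ of size $6k+2$ with a constant color $(\lambda_a,\lambda'_a)_{a=0}^{2k}$.

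Hence the following holds for every $2k$-subset $A\subseteq Z$ and every $t\in Z\setminus A$. If $A$ has $a$ elements below $t$, the witness path of $x_A$ is in layer $\lambda_a$ after slot $t$ of the first zone, and in layer $\lambda'_a$ after slot $t$ of the second zone.

*The exchange.* There are only $k$ layers. We can therefore find indices
$$0\le a<b\le k\le a'<b'\le2k\qquad\text{with}\qquad\lambda_a=\lambda_b,\quad\lambda'_{a'}=\lambda'_{b'}.$$
Let $t<t'$ be the elements of $Z$ that divide the remaining ones into three intervals of size $2k$. Choose $2k$-subsets $A,B\subseteq Z\setminus\{t,t'\}$ such that $A$ has $a$ elements below $t$ and $a'$ below $t'$, while $B$ has $b$ elements below $t$ and $b'$ below $t'$.

The witness paths of $x_A$ and $x_B$ meet after slot $t$ of the first zone, and again after slot $t'$ of the second zone. Exchange both the paths and the weather between these two points. This turns $x_A$ into a word $y$ and $x_B$ into a word $y'$. An arc length depends only on the weather on its own segment, so the sum of the two path lengths is unchanged. Thus
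$$\min\{f(y),f(y')\}\le\max\{f(x_A),f(x_B)\}<\min_Yf.$$

The first zone of $y$ contains only the gates $1,\dots,a$ and $b+1,\dots,k$, so it lacks the $(a+1)$-gate. The second zone of $y'$ contains the $(2k+1-i)$-gates only for $k<i\le a'$ and $b'<i\le2k$, so it lacks the one with $i=a'+1$. Both words lie in $Y$, a contradiction.

For ii), number the layers $0,\dots,k-1$ and let $\varphi(h)=\min(h,k-1)$. Let $a_e(i,j,d_e)$ be the least cost of a flyable arc on $e$ from a level $h$ with $\varphi(h)=i$ to a level $h'$ with $\varphi(h')=j$. Then $\pi(v,h)=D(v,\varphi(h))$ is consistent.

Take a shortest path of this search from $(v^{DEP},0)$ and read its layers as flight levels. Each of its arcs is the image of a flyable arc from some $h$ to some $h'$ that attains its length. If $m=\max(h,h')<k$, the image is that arc itself. Otherwise, the image has upper level $k-1$. It is then either a cruise or a change by at most $|h'-h|-1$ levels. It is flyable because
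$$d_e(k-1)\ge(1-2\eta)\,d_e(m)\ge(1-1/H)\,z\,|h'-h|\ge z\,(|h'-h|-1).$$
It climbs no more than the original arc, and $\kappa_{k-1}d_e(k-1)\le r_k\kappa_md_e(m)$. We obtain a trajectory of cost at most $r_k\,\pi(v^{DEP},0)$.

For iii), let $\ell$ be the ground length of a shortest route. Flying it on level $0$ gives $\mathrm{OPT}\le(1+\eta)\kappa_0\ell$. By (1), the potential at the departure is at least $(1-\eta)\kappa_H\ell$. ◀

This proof uses very large networks. It also relies on descents having to fit into segments, which is not required of the final descent in practice [4]. Both features can be avoided at the price of a logarithmic factor in the level index.

► **Proposition 6.** *In the setting of Theorem 5, let $T$ be the least positive integer with $2^T>sk(2kT)^2$, and let $K=2k(T+1)=O(k\log(2sk))$. Suppose that $K\le H$ and $0<\varepsilon\le1$. Then there is a network on which every admissible $(s,k)$-potential has ratio at least $r_K-\varepsilon$. This holds already for weathers in which the last segments permit a descent from every level. For bounded $\kappa_0/\kappa_H$ and $g/(z\kappa_H)$, the network has $O(skH/\varepsilon)$ segments.*

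**Proof.** The route starts with one zone, made of $T+1$ groups of $4k$ slots. Each slot is closed or a $j$-gate with $j\le K$. The zone is followed by the gates $K+1,\dots,H$, the corridor, and a windless segment of length $Hz$.

Consider the integer vectors $(a_1,\dots,a_T)$ with $2kt\le a_t<2k(t+1)$, and set $a_0=0$ and $a_{T+1}=K$. Each vector defines a word in which group $t$ starts with the gates $a_{t-1}+1,\dots,a_t$ and is otherwise closed. These words form $X$. They cost at most $(1-\eta)\kappa_HL+O(H(z\kappa_0+g))$. Let $Y$ consist of the words that lack one of the gates $1,\dots,K$. These cost at least $(1+\eta)\kappa_{K-1}L$.

Suppose that all words of $X$ have witnesses. At least
$$\frac{(2k)^T}{sk\cdot k^T}>(2kT)^2$$
vectors share their test and their layers at the ends of groups $1,\dots,T$. At most $(2kT)^2$ vectors differ from a given one in at most two coordinates. So two of these vectors, $a$ and $b$, differ in at least three coordinates. After swapping them if necessary, there are $t<t'$ with
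$$a_t<b_t<a_{t'}<b_{t'}.$$
Exchange groups $t+1,\dots,t'$ between the two words and their paths. One resulting word lacks gate $a_t+1$, and the other lacks gate $a_{t'}+1$. The sum of the path lengths is unchanged, which gives the same contradiction as before. Lemma 4 with $L=\Theta(Hz/\varepsilon)$ finishes the proof. ◀

## 5 Wind Shear

We now assume that all arcs are flyable, and let the wind decide which level is cheapest. The *column* of a segment is the vector $c(h)=\kappa_hd_e(h)$. We identify a word with its sequence of columns.

### 5.1 A lower bound for arbitrary columns

For a probability distribution $\mu$ on a finite set of columns, define the $k$-median value
$$\mathrm{med}_k(\mu)=\min_{Q\subseteq\{0,\dots,H\},\ 1\le|Q|\le k}\ \mathbb E_{c\sim\mu}\Big[\min_{h\in Q}c(h)\Big].$$
This is the cost per segment of switching freely among $k$ fixed levels. The next theorem shows that it limits all searches with $k$ layers, whatever their layers represent.

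► **Theorem 7.** *Let $\mu$ be a distribution on a finite set $\mathcal C$ of positive columns, and let $\varepsilon>0$. There is a $g^*$ with the following property. Take any aircraft with $g\ge g^*$ for which the columns in $\mathcal C$ make all arcs flyable, and any $s,k\ge1$. Then there is a network on which every $(s,k)$-potential that is admissible for the weathers with columns in $\mathcal C$ has ratio at least*
$$\frac{\mathrm{med}_k(\mu)}{\mathrm{med}_{H+1}(\mu)}-\varepsilon.$$

**Proof.** Let $B$ be the largest entry of a column, and let $0<\delta\le B$ be small. Set
$$T=\lceil B^2\ln(H+1)/\delta^2\rceil,\qquad g^*=2TB,\qquad P=\lceil B/\delta\rceil.$$
We divide the route on three scales. A *window* has $T$ segments. A *block* is a union of windows with $N\ge(gH+2B)/\delta$ segments in total. The route has $J$ blocks, grouped into $P$ *parts* of equal length, where $J$ is a sufficiently large multiple of $P$. Let $n=JN$.

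*Cheap words.* Let $X$ consist of the words $(c_1,\dots,c_n)$ that are constant on each block and satisfy $\sum_i\min_hc_i(h)\le n(\mathrm{med}_{H+1}(\mu)+\delta)$. Fly such a word by changing to the best level on the first segment of each block, and by descending on the last segment of the route. The changes add at most $J(gH+2B)\le\delta n$. The cost is thus at most
$$\alpha=n(\mathrm{med}_{H+1}(\mu)+2\delta).$$

*Expensive words.* For any word, let
$$\Phi=\sum_{\text{windows }W}\ \min_h\sum_{i\in W}c_i(h).$$
A trajectory that climbs $U$ levels in total changes its level on at most $2U$ arcs. In a window without a change, it pays at least the corresponding term of $\Phi$. Every other term is at most $TB$. So the trajectory costs at least
$$\Phi-2UTB+gU\ge\Phi.\tag{2}$$
Let $Y$ be the set of words with $\Phi\ge\beta$, where $\beta=n(\mathrm{med}_k(\mu)-3\delta)$. For $\delta$ small enough, independently of $k$, the quotient $\beta/\alpha$ is at least the claimed bound. By Lemma 4, it remains to show that $X$ hides among $Y$. Suppose that every $x\in X$ has a witness, and fix one for each.

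*Step 1: Conditioning.* Draw the columns of the $J$ blocks independently from $\mu$. For large $J$, the resulting word lies in $X$ with probability at least $1/2$. Put $\Gamma=2sk^{P+1}$. There is then an event $\mathcal E\subseteq X$ of probability at least $1/\Gamma$ on which all witnesses use the same test $f$ and have the same layers at the ends of all parts. Let
$$\theta=\mathbb E[f(x)\mid\mathcal E]<\min_Yf.$$

Let $\mu_j$ be the distribution of the column of block $j$ given $\mathcal E$. Relative entropy with respect to a product distribution is superadditive, so $\sum_j\mathrm{KL}(\mu_j\|\mu)\le\ln\Gamma$. By Pinsker's inequality, the total variation distance between $\mu_j$ and $\mu$ is at most $\sqrt{\ln\Gamma/(2J)}$ on average over $j$. This is the conditioning argument familiar from parallel repetition [16]. The function $\mathrm{med}_k$ is $B$-Lipschitz in total variation. For large $J$, we thus have
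$$\frac1J\sum_j\mathrm{med}_k(\mu_j)\ge\mathrm{med}_k(\mu)-\delta.\tag{3}$$

*Step 2: Resampling.* Given $\mathcal E$, the word and its witness path form a random sequence $\lambda_0,c_1,\lambda_1,\dots,c_n,\lambda_n$ of layers and columns. We replace it by a Markov chain. Start at the fixed layer $\lambda_0$, and draw $(c_i,\lambda_i)$ from its conditional distribution given $\mathcal E$ and $\lambda_{i-1}$ alone. By induction, every triple $(\lambda_{i-1},c_i,\lambda_i)$ keeps its distribution. The new path therefore has expected length $\theta$.

Let $\bar c_i=\mathbb E[c_i\mid\lambda_{i-1}]$. For each of the at most $k$ values of $\lambda_{i-1}$, choose a level that minimizes $\bar c_i$, and let $Q_i$ be the set of these levels. If segment $i$ lies in block $j$, then
$$\mathbb E\big[\min_h\bar c_i(h)\big]\ge\mathbb E\big[\min_{h\in Q_i}c_i(h)\big]\ge\mathrm{med}_k(\mu_j).\tag{4}$$

For fixed $h$, the variables $\bar c_i(h)-c_i(h)$ are martingale differences of the Markov chain. Given the past, each lies in an interval of length $B$. By Hoeffding's lemma, their sum $S_h$ over a window $W$ satisfies $\mathbb E\,e^{uS_h}\le e^{u^2TB^2/8}$ for all $u>0$. Summing over the levels, applying Jensen's inequality, and optimizing $u$ gives the usual maximal inequality [5]
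$$\mathbb E\big[\max_hS_h\big]\le B\sqrt{T\ln(H+1)/2}\le\delta T.$$
Moreover,
$$\min_h\sum_{i\in W}c_i(h)\ge\sum_{i\in W}\min_h\bar c_i(h)-\max_hS_h.$$
Together with (3) and (4), this yields $\mathbb E[\Phi]\ge n(\mathrm{med}_k(\mu)-2\delta)$.

*Step 3: Rounding.* We need a single word that has both a short path and a large $\Phi$. Call a subpath across one part, together with its columns, a *piece* if the Markov chain produces it with positive probability. All pieces of a part have the same first layer and the same last layer. Any choice of one piece per part therefore gives a word and a path for it. Both the length and $\Phi$ are sums over the pieces.

Consider the linear program that chooses a distribution on the pieces of each part. It maximizes the expected $\Phi$ subject to an expected length of at most $\theta$. By Step 2, its value is at least $n(\mathrm{med}_k(\mu)-2\delta)$. Apart from nonnegativity, it has $P+1$ constraints. A basic optimal solution thus uses one piece in every part, except that one part may use two.

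In that part, keep the shorter piece. This does not increase the length, and it decreases $\Phi$ by at most $Bn/P\le\delta n$. We obtain a word $y\in Y$ with $f(y)\le\theta<\min_Yf$, a contradiction. ◀

As an example, take the $H+1$ columns that equal $1$ on one level and $\sigma>1$ on all others, with $\mu$ uniform. For $k\le H+1$, the bound is $\sigma-(\sigma-1)k/(H+1)-\varepsilon$. Counting the remaining segments already gives ratio $\sigma$. For such winds, $o(H)$ layers are asymptotically no better than ignoring the forecast.

### 5.2 Smooth columns

Layers are far more useful if the cost varies smoothly with altitude. For $M>0$, call a column *$M$-smooth* if
$$c(h-1)-2c(h)+c(h+1)\le2M\min_{h'}c(h')\qquad\text{for }0<h<H.$$
The upper bound below combines dithered quantization [10] with the monotone rounding used for linear metrics in [6].

► **Theorem 8.** *Consider the weathers in which all columns are $M$-smooth and all arcs are flyable.*

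- *i) Let $\varepsilon>0$, and let $g/(z\kappa_0)$ be sufficiently large in terms of $H$, $M$, and $\varepsilon$. For all $s$ and $k$, there is a network on which every admissible $(s,k)$-potential has ratio at least*
$$1+\frac M{12}\left(\frac{(H+1)^2}{k^2}-1\right)-\varepsilon.$$
- *ii) Let $p$ and $s$ be positive integers, $q=ps$, and $k\ge\lceil(H-1)/q\rceil+2$. For every aircraft and network, there is a consistent $(s,k)$-potential with ratio at most*
$$1+\frac M{12}\,(q^2+2p^2).$$

**Proof.** For i), scale all costs so that $Hz\kappa_0=1$. Let $\mu$ be uniform on the columns $c_y(h)=1+M(h-y)^2$ for $y=0,\dots,H$. These columns are $M$-smooth. Their air distances are at least $1/\kappa_0=Hz$, so all arcs are flyable. Clearly, $\mathrm{med}_{H+1}(\mu)=1$.

Given at most $k$ levels, assign each $y$ to a nearest one. The squared distances of $n_i$ distinct integers from any point sum to at least $(n_i^3-n_i)/12$. The class sizes $n_i$ sum to $H+1$, so convexity gives $\sum_in_i^3\ge(H+1)^3/k^2$. Hence
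$$\mathrm{med}_k(\mu)\ge1+\frac M{12}\left(\frac{(H+1)^2}{k^2}-1\right),$$
and Theorem 7 applies.

For ii), define for $j=0,\dots,s-1$ the set of levels
$$Q_j=\{0,H\}\cup\{h:\ 0<h<H,\ h\equiv jp\pmod q\}.$$
It has at most $k$ elements. Search $j$ computes the distances $D_j$ in the 3D graph restricted to the levels in $Q_j$. We combine the searches by means of a random rounding of levels.

Let $I$ be uniform on $\{0,\dots,s-1\}$, and let $U$ be independent and uniform on $[0,p)$. For real $y$, let $\rho(y)$ be the least element of $Ip+q\mathbb Z$ that is at least $y+U$. Let $G$ be the least multiple of $p$ that is at least $y+U$. Then $G$ takes at most two values, which differ by $p$. Given $U$, the difference $\rho(y)-G$ is uniform on $\{0,p,\dots,(s-1)p\}$. Thus
$$\operatorname{Var}\rho(y)\le\frac{p^2}4+\frac{p^2(s^2-1)}{12}=\frac{q^2+2p^2}{12}=:V.$$

Let $\hat\rho(y)$ be the point of $[0,H]$ nearest to $\rho(y)$. It lies in $Q_I$. Its variance is at most $V$, because the projection is 1-Lipschitz. Its mean is continuous and nondecreasing in $y$, and it takes the values $0$ and $H$. We can therefore choose $y_0<\dots<y_H$ such that $R(h)=\hat\rho(y_h)$ has mean $h$. The random map $R$ is nondecreasing, and $R(0)=0$ almost surely.

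Let $c$ be an $M$-smooth column with minimum $c_{\min}$. The sequence $c(h)-Mc_{\min}h^2$ is concave, so Jensen's inequality gives
$$\mathbb E\,c(R(h))\le c(h)+Mc_{\min}V\le(1+MV)\,c(h).$$
Since $R$ is nondecreasing, we also have
$$\max(R(h),R(h'))=R(\max(h,h')),\qquad\mathbb E\,(R(h')-R(h))^+=(h'-h)^+.$$
Rounding both ends of an arc thus multiplies its cost by at most $1+MV$ in expectation. Taking expectations in the triangle inequality for $D_I$ shows that
$$\pi(v,h)=\frac{\mathbb E\,D_I(v,R(h))}{1+MV}$$
is consistent. This is a fixed linear combination of the distances at $v$, so it is an $(s,k)$-potential. Finally, $D_j(v^{DEP},0)\ge\mathrm{OPT}$ for every $j$, and so the ratio is at most $1+MV$. ◀

Let $k\to\infty$ and $H/k\to\infty$. With $p=1$ and $s=\lceil(H-1)/(k-2)\rceil$, the gap in ii) is $(1+o(1))MH^2/(12k^2)$, which matches i). For fixed $s$, the choice $p=\lceil(H-1)/(s(k-2))\rceil$ gives the gap
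$$\left(1+\frac2{s^2}+o(1)\right)\frac{MH^2}{12k^2}.$$
Asymptotically, one search is within a factor of 3 of the best possible gap, and five searches are within 8% of it.

## 6 Expanded Labels

A poor value at the departure need not slow down a search. The gaps above can, however, be made to affect almost all reachable nodes. We use a standard amplification by many auxiliary waypoints, as in [8].

► **Corollary 9.** *In the setting of Theorem 5 i), let $r=r_k$. In the setting of Theorem 7, let $r=\mathrm{med}_k(\mu)/\mathrm{med}_{H+1}(\mu)$. Suppose that $0<\varepsilon<r-1$. For every $N$, there is a network with $N$ distinguished waypoints, and a number of other waypoints independent of $N$, such that the following holds. For every consistent $(s,k)$-potential, there is a weather in which A\* expands all reachable nodes of the distinguished waypoints, although every trajectory through them costs at least $(r-\varepsilon)\,\mathrm{OPT}$. In the setting of Theorem 7, these are $N(H+1)$ nodes.*

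**Proof.** Take the network of Lemma 4 with $\beta/\alpha\ge r-\varepsilon/2$, and call its first waypoint $u$. By increasing $L$ or $J$, we can make $\alpha$ arbitrarily large.

Add a new departure and $N$ waypoints, each with one segment from the new departure and one segment to $u$. The new segments carry a fixed weather. They are corridor segments in the first setting and have a fixed column from $\mathcal C$ in the second. Let $C$ bound the total cost of any two arcs on such segments. Also add a bypass of such segments from the new departure to the destination, just long enough that its optimal cost exceeds $\alpha+C$. This cost is at most $\alpha+2C$.

Apply Lemma 4 at $u$. The distances at the $N$ waypoints are determined by those at $u$, so they agree in $\omega$ and $\omega'$. By admissibility in $\omega'$, every label generated at these waypoints has a key of at most $\alpha+C$.

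In $\omega$, every trajectory through $u$ costs at least $\beta$. In the first setting, this holds because $u$ is reachable only on level $0$. In the second, it holds because (2) counts all climbs of the trajectory. For large $\alpha$, we thus have
$$\alpha+C<\mathrm{OPT}\le\alpha+2C\le\beta/(r-\varepsilon).$$
All labels at the $N$ waypoints are generated when the departure is expanded. Their keys are below OPT, so they are expanded before the destination. ◀

## 7 Conclusion

We studied potentials that combine backward searches with locally defined arc lengths, in a model with steady wind and weight-independent climb distances. In weak winds, their best worst-case ratio is fixed by the number of layers and does not depend on the number of searches. For aircraft with $g\ge2Hz\kappa_0$, the IVP potential is already optimal among those with one layer, so a more detailed vertical profile cannot improve its guarantee.

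The two idealizations of the IVP respond very differently to additional layers. Against climb limits, $k$ layers recover only the efficiency gained over the lowest $k$ flight levels. Against smooth wind shear with unrestricted climbs, they reduce the gap quadratically, and a few shifted grids of levels come close to the optimal constant.

Our lower bounds leave room for arc lengths that use the weather on distant segments, for searches that propagate nonlinear functions, and for assumptions on the horizontal regularity of the wind. It also remains open whether the upper bounds extend to weight-dependent climbs and time-dependent wind.
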